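# How Large Is a Handful? The Seed Threshold of ExpandWhenStuck on Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching aligns two networks by growing a small set of known correspondences, called seeds. The `ExpandWhenStuck` algorithm of Kazemi, Hassani and Grossglauser matches million-node graphs from a handful of seeds in experiments, but it was proposed without a guarantee.

We determine how many seeds it needs in the partially overlapping Erdős–Rényi model $G(n,p;t,s)$. We assume that $t$ and $s$ are constant, that the seeds are correct and independent of the edges, and that $\xi\le np\le n^{1/4}/\xi$, where $\xi=\exp((\log\log n)^3)$. There is then a sharp phase transition at $1/(6n^3p^4t^6s^8)$ seeds. This is smaller, by a factor of order $(np)^2$, than the threshold of percolation matching without expansion.

In the same range, when $t<1$ and the seed set is supercritical, we find a second transition. The precision of the final output tends to $1$ if $np\ll n^{1/8}$, and to $t$ if $np\gg n^{1/8}$.

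## 1. INTRODUCTION

Graph matching asks for the hidden correspondence between the nodes of two correlated graphs, such as two social networks with partly the same users [10]. Percolation graph matching (PGM) starts from a seed set. Every matched pair gives a mark to its neighbouring pairs, and a pair with enough marks is matched in turn [6, 12].

With too few seeds this process soon gets stuck. Kazemi, Hassani and Grossglauser [5] proposed a remedy: whenever this happens, let all unmatched neighbours of matched pairs spread marks too, although nearly all of them are wrong. In one of their experiments this algorithm, `ExpandWhenStuck`, needs 8 seeds where ordinary percolation needs about 1900.

Is such a handful a constant, or a growing quantity that happens to be small at the sizes tested? The theorem of [5] does not decide this. It concerns a different algorithm, whose wrong pairs are drawn once and independently of the graphs. In `ExpandWhenStuck` the wrong pairs come in dense blocks determined by the graphs, earlier errors are expanded again, and ties are broken by degrees.

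**Our Contributions:** We analyse the algorithm as printed in [5], including its degree tie-break, under the assumptions stated in the abstract. Let $N=nt^2$ be the expected number of common nodes and $d=Nps^2$ the mean degree of the intersection graph.

- We prove a sharp threshold at $a^*=N/(6d^4)$ seeds (Theorem 1). Above it, almost all common nodes are matched correctly. Below it, we find the asymptotic size of the final matching. The threshold is $n^{o(1)}$ only at the top of our range, where $np=n^{1/4-o(1)}$.
- We determine whether the algorithm filters out nodes without counterparts, as its non-expanding relative does [5]. For $t<1$ and a supercritical seed set, it does so when $np\ll n^{1/8}$. When $np\gg n^{1/8}$, it matches almost all of them, necessarily wrongly (Theorem 2).

Section 2 discusses earlier work, and Section 3 recalls the algorithm and the model. Sections 4 and 5 prove the two theorems. Section 6 concludes.

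## 2. RELATED WORK

Yartseva and Grossglauser [12] found the seed threshold of ordinary PGM through the theory of bootstrap percolation [4]. The closest result to ours is Theorem 1 of [5]. It shows that two-mark percolation succeeds from $(1+\epsilon)N/(2d^2)$ correct seeds, even with $O(n)$ random wrong seeds, if $1\ll np\le n^{1/6-\epsilon}$. Our threshold is smaller by the factor $3d^2$.

Yu, Xu and Lin [13] count witnesses at distance two, the same reach as one expansion. Their guarantee, for exact recovery from partially correct seeds, requires $\Omega(n\log n/d^2)$ correct seeds. `ExpandWhenStuck` has been implemented in software [11] and extended [1], but we know of no earlier guarantee for it.

For $t=1$, other algorithms can use fewer seeds. Mossel and Xu [9] explore neighbourhoods of radius close to the diameter. For $np$ of order $n^\beta$ they need $O(n\log n/d^{\lfloor1/\beta\rfloor})$ seeds, which exceeds $a^*$ by a logarithmic factor when $1/5<\beta<1/4$ and is smaller for sparser graphs. Seedless polynomial-time algorithms exist above Otter's correlation threshold [7] and at polynomial degree [2]. We do not claim that $a^*$ is optimal among all algorithms.

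Our proofs use the vertex-by-vertex exposure of [4] and the switching method of McKay [8].

## 3. ALGORITHM AND MODEL

### 3.1 Notation

The graphs are $G_1(V_1,E_1)$ and $G_2(V_2,E_2)$, which we call the two *sides*. Put $V_0=V_1\cap V_2$, $G=G_1\cup G_2$ and $H=G_1\cap G_2$. Adjacency of nodes refers to $G$ unless stated otherwise.

A pair $[u,v]\in V_1\times V_2$ is *correct* if $u=v$ and *wrong* otherwise. Pairs $[u,v]$ and $[y,y']$ are *neighbours* if $uy\in E_1$ and $vy'\in E_2$. A pair is *available* if neither node is matched on its own side. A node is *matched* if it is matched on at least one side.

We write $A\lesssim B$ if $A\le B\log^Cn$ for a constant $C$. The abbreviation w.h.p. means with probability tending to one.

### 3.2 ExpandWhenStuck Algorithm

To *use* a pair is to give one mark to each of its neighbours. No pair is used twice. The algorithm [5, Algorithm 3] matches and uses the seeds, and then repeats the following.

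1. **Match.** While some available pair has at least two marks, take one with the most marks. Among these, prefer the smallest difference between the degrees of its two nodes in $G_1$ and $G_2$. Match this pair, and use it if it is unused.
2. **Expand.** When no such pair remains, the algorithm is *stuck*. It uses every available, unused neighbour of a matched pair. These pairs are the *candidates*. If there are none, it halts.

Remaining ties are broken by fixed or random orders independent of the edges. The output is $\mathcal M^*$, and its *precision* is its fraction of correct pairs.

### 3.3 The Random Graph Model

In $G(n,p;t,s)$, the two graphs are sampled independently from one parent graph $G(n,p)$. Each keeps every node with probability $t$, and every edge between kept nodes with probability $s$. We fix $t,s\in(0,1]$ and put

$$D=np,\qquad N=nt^2,\qquad d=Nps^2,\qquad \gamma=D^4/n .$$

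Throughout, the seeds are $a$ correct pairs chosen independently of the edges, and

$$\xi\le D\le n^{1/4}/\xi,\qquad \xi=\exp((\log\log n)^3).\tag{1}$$

**EXAMPLE 1.** Suppose that two seeds are joined in $H$ by a path $x_1y_1zy_2x_2$. An expansion uses $[y_1,y_1]$ and $[y_2,y_2]$, so $[z,z]$ gets two marks. Once matched, it gives each $[y_i,y_i]$ a second mark. The path therefore yields *three* new matches.

Among $k$ matched nodes there are about $k^2d^4/(2N)$ such paths. This suggests the recursion $k\mapsto a+3k^2d^4/(2N)$, which has a fixed point exactly when $a$ is at most

$$a^*=\frac{N}{6d^4}=\frac1{6n^3p^4t^6s^8}=\Theta(1/\gamma).$$

For the 8-seed experiment of [5], with $n=10^6$, $np=20$, $t=1$ and $s^2=0.81$, this gives $a^*\approx2.4$. That instance is too small for an asymptotic theorem to apply, but the order of magnitude agrees.

## 4. PERFORMANCE OF ExpandWhenStuck

**THEOREM 1 (SEED THRESHOLD).** *Assume (1).*

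*(i) If $a/a^*\to\alpha<1$, then w.h.p. $|\mathcal M^*|=(2-2\sqrt{1-\alpha}+o(1))\,a^*$.*

*(ii) If $a\ge(1+\epsilon)a^*$ for a fixed $\epsilon>0$, then w.h.p. the algorithm reaches a matching with $N\pm o(n)$ correct and $o(n)$ wrong pairs. In particular, $\mathcal M^*$ matches all but $o(n)$ common nodes correctly.*

### 4.1 Sketch of the Proof

(a) We condition on the degrees, which fixes the tie-break, and count the paths of Example 1 (Lemmas 1–4).

(b) We charge all wrong matches to certain local coincidences, called faults. An edge that has not yet contributed to a match can be moved without changing the past, and this shows that faults are rare (Lemmas 5–8).

(c) The recursion of Section 3.3 follows. Above the threshold, $O(\log\log n)$ expansions suffice for ordinary percolation to take over (Lemma 9).

### 4.2 Proof of Theorem 1

A *step* is a match or an expansion, and the *transcript* is the sequence of steps so far. Instead of halting, we let the algorithm continue with empty expansions. Round $0$ precedes the first expansion, and round $j$ follows the $j$-th.

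At any time, $m=c+w$ pairs are matched, $c$ of them correct and $w$ wrong. The $k$ pairs matched before the latest expansion are *cells*, and their nodes are *hubs*. In round $0$, $k=0$. A node is *open* if it is matched or adjacent to a hub, and $U$ is the set of open nodes. All nodes of used pairs are open. These notions are determined by a graph and a transcript, so they also make sense for modified graphs.

Put

$$\tau=m+kD,\qquad \sigma=\tau D^2/n,\qquad X=\sigma\tau,\qquad \tau_1=n\log^3n/D^2 .$$

A time is *early* if $\tau\le2\tau_1$, in which case $\sigma\lesssim1$.

**Lemma 1.** *With probability $1-O(n^{-20})$ the following hold.*

*(a) All degrees are at most $2D$, so $|U|=O(\tau)$. There are $O(\log n)$ paths of length at most 4 between any two nodes, and $O(\log n)$ cycles of length at most 4 through any node.*

*(b) For all node sets $I,J$, there are $O((|I|+|J|)\log n+|I||J|p)$ edges between $I$ and $J$, and $O(|J|\log n+|J|^2D^2/n)$ nodes have two neighbours in $J$.*

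*(c) Every matching of size $m$ contains $O(m)$ couples of neighbouring pairs that are not both correct.*

*(d) Let $J\subseteq V_0$. If $|J|\ge n\log^2n/D^2$, then $\Omega(\min(n,|J|^2D^2/n))$ nodes have two $H$-neighbours in $J$. If $|J|\ge n\log^8n/D$, then all but $o(n)$ nodes of $V_0$ have at least $\theta=\frac12s^2\log^8n$ such neighbours.*

PROOF. The degree bound, (b) and (d) follow from Chernoff and union bounds. In (d) it suffices to consider sets of size $o(n)$.

The probability of $r$ internally disjoint paths of length $\ell$ between two given, possibly equal, nodes is at most $(D^\ell/n)^r$. Hence $r=O(1)$ for $\ell\le3$, and $r=O(\log n)$ for $\ell=4$. By induction on $\ell$, each inner node lies on $O(1)$ such paths. This gives (a).

In (c), all but at most $m$ couples involve two distinct edges of $G$, and an edge serves at most two couples. From $151m$ couples we can thus select $50m$ edge-disjoint ones. For a fixed matching this has probability at most $(mp^2)^{50m}\le n^{-25m}$, and there are at most $n^{2m}$ matchings. ∎

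#### Exposing the graph

The *class* of a node is $V_0$, $V_1\setminus V_0$ or $V_2\setminus V_0$. The *kind* of an edge records the classes of its ends and which of $G_1,G_2$ contain it.

We condition on the classes, the seeds, the tie-breaking orders, and the number of edges of each kind at each node. W.h.p. the class sizes and these degrees are asymptotic to their means, and Lemma 1 holds with conditional probability $1-O(n^{-10})$. The graph is now uniform subject to these degrees. Runs on modified graphs always use the original degrees to break ties.

When a node becomes open, we *process* it by revealing its remaining edges, kind by kind and in random order. The revealed edges determine the run.

**Lemma 2.** *While $|U|=o(n)$, the next revealed edge lands on any given node with conditional probability $O(1/n)$. An $H$-edge lands with probability $(1+o(1))/N$ on any given unprocessed node of $V_0$ that has $o(D)$ revealed edges, none of them to the current node.*

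PROOF. Fix a kind. Let $r_y$ and $r_v$ count the unrevealed edges of this kind at the current node $y$ and at $v$. Let $L=\Omega(nD)$ count all its unrevealed edges, oriented from the class of $y$ to that of $v$.

If $yv$ is such an edge, replace $yv,i_1j_1,i_2j_2$ by $yj_1,i_1j_2,i_2v$. This can be done in $(1+o(1))L^2$ ways. If $yv$ is not an edge of any kind, the operation can be reversed in $(1+o(1))r_yr_vL$ ways. Hence $yv$ is present with probability $(1+o(1))r_yr_v/L$. If present, it is revealed next with probability $1/r_y$. ∎

A revealed edge from $y$ to $z$ is a *collision* if $z$ is a seed or already has a revealed edge. Otherwise $y$ becomes the *parent* of $z$. The *span* of a collision consists of $y$, $z$ and the parent of $z$, if any.

Let $W$ consist of the wrongly matched nodes and their parents. Let $K$ consist of $W$, the seeds and all nodes of spans.

**Lemma 3.** *With probability $1-O(n^{-10})$, at all early times:*

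*(a) There are $\lesssim1+X$ collisions, so $|K|\lesssim m+X$. Each node lies in $\lesssim1$ spans, and its children together lie in $\lesssim1+D\sigma$ spans.*

*(b) Only $\lesssim1+\sigma(a+X)$ spans contain a seed or meet another span.*

*(c) A node that is matched or has two open neighbours lies in $K$. If it is open, not a seed and not in $W$, it lies in the span of a collision with two open ends.*

*(d) Every inner node of a path of revealed edges between open nodes lies in $K$.*

PROOF. There are $O(D\tau)$ revealed edges. By Lemma 2, each collides with probability $O(D\tau/n)$, and lands in an already determined set $I$ with probability $O(|I|/n)$. The conditional probabilities of the events counted in (a) therefore sum to $O(X)$, $O(\sigma)$ and $O(D\sigma)$, respectively.

A new span meets a seed or an earlier span only if its edge starts at one of those nodes, or lands on one of them or on one of their children. These probabilities sum to $\lesssim\sigma(1+a+X)$. Chernoff's bound for adapted indicators, with a union bound over nodes and dyadic values of $\tau$, proves (a) and (b).

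For (c), take a non-seed $x\notin W$. If $x$ is matched, go back to the moment before its match. Then $x$ is not a hub and has an open neighbour $y$ other than its parent. Either $xy$ is a collision or $y$ is a child of $x$. In the second case $y$ was opened by an expansion or by a correct match, so it then had a processed neighbour other than $x$. That edge is a collision whose span contains $x$.

For (d), an inner node not incident to a collision has a child $z$ on the path. If $z$ is open, apply (c), unless the inner node is a seed. Otherwise there is a collision into $z$. ∎

Let $U_H$ consist of the nodes that were opened by an expansion at which they were $H$-neighbours of the node of a correct cell. For these nodes $[y,y]$ is used. Let $\Gamma$ count the nodes that have received two $H$-edges from $U_H$ while unprocessed.

**Lemma 4.** *W.h.p. the following holds uniformly over expansions with $k\le\tau_1$. If $k'$ cells are correct, then just after the expansion $|U_H|=dk'+o(Dk)$. If that time is early, then*

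$$\Gamma=\frac{k'^2}{12a^*}+o\Big(a^*+\frac{k^2}{a^*}\Big).$$

PROOF. By Lemma 1(b),

$$\text{only }\lesssim k\text{ edges join a hub to a hub or to a node with two hub neighbours.}\tag{2}$$

Every other $H$-edge at a correct hub leads to its own node of $U_H$. This proves the first claim.

At an early time $U$ spans $\lesssim\tau$ edges, so $I=d^2k'+o(D^2k)$ edges of $H$ have been revealed from $U_H$. By Lemma 3(a), the $i$-th of them has $i-o(D^2k)$ targets that would increase $\Gamma$. By Lemma 2, the conditional probabilities of an increase sum to $A=I^2/(2N)+o(\gamma k^2)$.

For fixed $\delta>0$, the exponential martingale inequality gives $|\Gamma-A|\le\delta(A+a^*)$ at all times, except with probability $2e^{-\Omega(\delta^2a^*)}=o(1)$. ∎

#### Edges that have mattered

The *source* of a candidate is the first cell, in a fixed order, that neighbours it when it is used. Any other used pair is its own source.

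Suppose that $[y,y']$, with source $[x,x']$, marks $[u,v]$. We call $[y,y']$ the *witness* of the mark. The paths $uyx$ and $vy'x'$ are its *routes*. They have just one edge if the witness is its own source.

Let $S$ be the graph formed by the seeds and the routes of all marks that pairs held when they were matched. A match *brings* the edges that it adds to $S$. Edges outside $S$ are *idle*.

Deleting idle edges changes neither the transcript so far nor $S$. Indeed, each chosen pair keeps all its marks, and no pair gains a mark.

Now fix some kinds of edges, a stopping rule depending only on the transcript and $S$, and a set $\mathcal T(G,h)$ of unordered node pairs for each graph and transcript $h$. To *switch* edges $e=xy$ and $e'=x'y'$ of the same kind, with $x,x'$ in the same class, is to replace them by $f=xy'$ and $f'=x'y$. Call the result $G'$.

An edge $e$ of a chosen kind is *caught* if, at some time before the stop with transcript $h$, it is idle and at least half of the edges $e'$ of its kind satisfy the following: $e'$ is idle, $G'$ is simple, and $e\in\mathcal T(G'',h)$ for each $G''\in\{G',G'-f,G'-f'\}$.

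**Lemma 5.** *Suppose that the following hold with probability $1-O(n^{-5})$. The union of the sets $\mathcal T$ along the stopped run on $G$ has at most $T$ elements. In the runs on $G$ and on $G$ less any one edge, this union has maximum degree at most $\Delta$, and $S$ has at most $R$ edges of the chosen kinds, even one step after the stop. Then the expected number of caught edges is*

$$O\big(1+Tp+R\Delta/n+R^2/(nD)\big).$$

PROOF. Each caught edge gives $\Omega(nD)$ triples $(G',f,f')$, with $f,f'$ oriented. Switching is injective and preserves probability, so it suffices to count the triples with a given $G'$.

The run on $G'-f-f'=G-e-e'$ begins with $h$. The run on $G'$ agrees with it until $f$ or $f'$ enters $S$. There are three cases.

- Neither enters during $h$. Then $xy$ belongs to the union for $G'$, which leaves $O(TD^2)$ choices.
- One enters, say $f$, but $f'$ does not enter during $h$ in the run on $G'-f$. There are $O(R)$ choices for $f$, and then $O(\Delta D)$ for $f'$.
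- In that second run $f'$ enters too. This leaves $O(R^2)$ choices.

Dividing by $\Omega(nD)$ proves the bound. The exceptional graphs contribute $O(1)$. ∎

#### Charging the errors

An idle edge $e$ is *short* if, in $G-e$, each of its ends is open or has two open neighbours.

Distinct open nodes $y_1,y_2$ are *related* if one of the following holds, possibly after exchanging the two nodes or the two sides.

- **(R1)** There are used pairs $[y_1,y_1']$ and $[y_2,y_2']$, and a common neighbour $v$ of $y_1',y_2'$ that is unmatched on side 2. We allow $y_1'=y_2'$.
- **(R2)** The nodes have a common neighbour, or $[y_1,y_2]$ is used.
- **(R3)** There are a correct cell $[x,x]$ and a used pair $[x,x']$, with $x$ adjacent to $y_1$ and $x'$ adjacent to $y_2$.

A non-open node $u$ is *suspicious* if two of its neighbours are related in $G-u$. A *fault* is an edge that has been short or a node that has been suspicious. Let $F$ be the number of faults so far.

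An end of a match is an *anchor* if its marks arrive through at least two different edges. Otherwise it is *pendant*, and the neighbour through which they arrive is its *base*. Every match has an anchor. We will use the following observation.

**(P)** *A base is not the node of a cell on the same side.* Otherwise all the witnesses were used before the latest expansion, and the algorithm was not stuck then.

Call a match *irregular* if it brings a short edge or has a suspicious end. Nodes of $S$ remain open when an idle edge is deleted. So, for any other match:

- an end already in $S$ has all its routes already in $S$;
- an anchor outside $S$ is non-open and has exactly two open neighbours;
- if the second edge $yx$ of a route is brought, then $y$ is new to $S$ and $x$ is its only hub neighbour.

For a wrong match, an anchor outside $S$ would be suspicious by (R1). Hence a match that is not irregular, and brings something, has one of three forms.

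1. *Regular.* It is a correct pair $[z,z]$ with $z$ new to $S$. We call $z$ a *head*. By (R2), its witnesses are exactly $[y_1,y_1]$ and $[y_2,y_2]$, for its two open neighbours $y_1,y_2$. Each $y_i$ that is new to $S$ is a *middle*, and its source is a correct cell.
2. *Cyclic.* It is wrong, its pendant end is new to $S$, and all its marks have one source. It brings at most two edges, and its anchor lies on a 4-cycle of $S$.
3. *Leaf.* It is wrong, its pendant end is new to $S$, and its marks have at least two sources. The base is then already in $S$, and one edge is brought. We call the new end a *leaf*.

Let $B$ be the set of ends of the edges brought by irregular and cyclic matches. A middle is *spoiled* if its first match is wrong.

**Lemma 6.** *Under Lemma 1(a), irregular and cyclic matches bring $\lesssim F$ edges, at most $3|B|$ nodes are in $B$ or spoiled, and $w\le6|B|\lesssim F$.*

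PROOF. There are $O(F)$ irregular matches. At each end of one, at most two brought first edges are not short. Each brought second edge that is not short is determined by a brought first edge. These matches therefore bring $O(F)$ edges.

Only an irregular match can complete a 4-cycle in $S$, because a head on a newly completed 4-cycle would be suspicious by (R2). By Lemma 1(a), there are $\lesssim F$ such cycles, and hence $\lesssim F$ cyclic matches.

*A leaf $v\notin B$ keeps degree one in $S$.* Let $y$ be its base. A further edge could come from a regular match with witness $[v,v]$. But then $[y,y]$ was a cell before $v$ was matched, contrary to (P).

It could also come from a leaf match based at $v$. This needs two sources, so on that side $v$ was first in a candidate whose source contains $y$, and was later matched. That match was pendant with base $y$, again contrary to (P).

*A middle $y$ is not spoiled if neither $y$ nor any head that it witnesses is in $B$.* Let $[x,x]$ be its source. The pair $[y,y]$ has two marks, so $y$ is matched in the round in which it enters $S$. Suppose that its first match is $[y,v]$ with $v\ne y$; the other side is symmetric.

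Until then $y$ has only one source, so its neighbours in $S$ are $x$ and heads of this round. By (P), some mark arrives through a head $z$. A head has never been in a candidate, so the witness is $[z,z]$, and no leaf is based at $z$. As $z\notin B$ and later heads are correctly matched, $v$ must be the other original open neighbour of $z$.

A second mark arrives through $x$ or through another head $z'$. In the first case its witness was used before this round, so $z$ was suspicious by (R3). In the second case the later of $z,z'$ was suspicious by (R2). Both are impossible.

Each head has two witnesses, which gives the bound $3|B|$. Finally, every node of $S$ outside $B$ is a seed, a head, a middle or a leaf. An anchor of a wrong match is therefore in $B$ or spoiled, and a node is matched at most twice. ∎

#### Counting the faults

A cell is *tainted* if it is the source of a candidate containing a node that, at that expansion, was wrongly matched or had two hub neighbours. Let $b$ count the cells that are wrong or tainted. Let $Q$ count the pairs of nodes that have been related so far.

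**Lemma 7.** *Under Lemmas 1 and 3, at early times*

$$Q\lesssim D^2(m+X)+bD\tau .$$

*If $m\le a^*\log n$, then also $Q\lesssim D^2(m+X+w^2)$.*

PROOF. Condition (R2) contributes $O(D^2|K|+kD^2+m)$, by Lemma 3(c).

In (R1), witnesses with a tainted source contribute $O(bD\tau)$. Discard them. The remaining candidates containing a given node on a given side all have one source. So the case $y_1'=y_2'$ contributes $O(kD^2+mD)$.

If $y_1'\ne y_2'$, then $v\in K$. Consider a neighbour $y'$ of $v$ in a remaining candidate. It was opened as a neighbour of a hub other than $v$. So either $y'$ is the parent of $v$, or $vy'$ is a collision, or the edge from that hub is a collision whose span contains $v$. There are $\lesssim1$ such nodes $y'$. Counting also the at most $2D$ matched neighbours of $v$, there are $\lesssim D$ choices for each $y_i$. This case contributes $\lesssim D^2|K|$.

In (R3) we may assume $x'\ne x$. Let $[x_0,x_0']$ be the source of $[x,x']$. The nodes $x$ that were in $W$ at the latest expansion contribute $O(bD\tau)$. Any other $x$ is a seed or lies in a span, so there are $\lesssim1+D\sigma$ choices of $x$ for each $x_0$.

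The total number of walks $x_0'x'y_2$ is $\lesssim\tau$. For nodes $x'$ with one hub neighbour this follows from Lemma 1(b), and for the others from (2). This case contributes $\lesssim\tau D(1+D\sigma)\lesssim D^2(m+X)$, which proves the first bound.

For the second bound, note that $D\sigma\lesssim1$. Every node thus has $\lesssim1$ revealed edges into $K\setminus W$. Related nodes are joined by a walk of at most six revealed edges, which may jump between the two nodes of a wrong matched pair.

If the walk avoids $W$, Lemma 3(d) leaves $\lesssim D^2|K|+D\tau$ choices of its ends. Otherwise each end is joined to $W$ by a path of length at most six with inner nodes in $K\setminus W$. This leaves $\lesssim(wD)^2$ choices. ∎

**Lemma 8.** *W.h.p., at all early times,*

$$F\lesssim1+(m+X)/\xi+bX/k,\tag{3}$$

*where the last term is zero if $k=0$. If $m\le a^*\log n$, that term may be replaced by $\gamma w^2$. Moreover, if the time just after an expansion is early and $F^-$ is the value of $F$ just before it, then*

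$$b\lesssim1+F^-+k/\xi.\tag{4}$$

PROOF. We apply Lemma 5 with dyadic upper bounds on $m,k,w$ and $b$. The first three, together with earliness, define the stopping rule. We make $\mathcal T$ empty when $b$ exceeds its bound. Markov's inequality and a union bound over these choices cost only a power of $\log n$.

We always switch with edges $e'$ whose ends are both non-open. They are idle, and they form all but a vanishing fraction of each kind. As $S$ lies inside $U$, we may take $R\lesssim\tau$.

For short edges, let $\mathcal T$ contain all pairs of nodes that are open or have two open neighbours. Then $T\lesssim\tau^2$ and $\Delta\lesssim\tau$ by Lemma 1(b). Every short edge is caught, so there are $\lesssim1+X/D$ of them.

For suspicious nodes, let $\mathcal T$ contain $uy_1$ whenever $u$ has a neighbour related to $y_1$. Then $T=O(DQ)$ and $\Delta=O(D\tau)$. If $u$ is suspicious through $y_1$, switching $uy_1$ changes neither $U$ nor the edges inside $U$. It therefore preserves the used pairs, the value of $b$ and the relation, so $uy_1$ is caught. Hence there are $\lesssim1+QD^2/n+X/D$ suspicious nodes. Lemma 7 now gives both versions of (3).

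For (4), each tainted cell has an edge $xy$ from one of its nodes to the offending node $y$. Suppose that $xy$ was idle at that expansion. In $G-xy$, the node $x$ was matched, and $y$ was matched or adjacent to a matched node. Lemma 5 for this set of pairs has $T=O(m^2D)$ and $\Delta,R=O(mD)$. It bounds the number of these edges by $\lesssim1+k^2D^2/n\lesssim1+k/\xi$.

Otherwise $xy$ was in $S$. Matches that are not regular brought $\lesssim F^-$ edges. If a regular match brought $xy$, then $y$ is in $B$ or spoiled, since it was not correctly matched at the expansion. At that time such a node had $\lesssim1$ regular edges, because each head that it witnesses puts it in a span. Lemma 6 completes the proof. ∎

#### The first rounds

While $m\le a^*\log n$, we have $X\lesssim a^*$ and $\sigma\lesssim1/D$. Lemmas 6 and 8 give

$$w\lesssim F\lesssim a^*/\xi+\gamma w^2 .$$

Since $w$ grows by one at a time, it cannot reach $\lfloor a^*/\sqrt\xi\rfloor$. Thus $w,F\lesssim a^*/\xi$. By Lemma 3, all but $o(a^*)$ spans avoid the seeds, the set $W$ and all other spans.

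Every correctly matched node outside $B$ is a seed, a head or a middle. A head is counted by $\Gamma$ unless one of its two original open neighbours lies outside $U_H$. Such a neighbour is matched or has two hub neighbours. By Lemma 3(c), the head's span is then one of the $o(a^*)$ exceptions. Hence $m\le a+3\Gamma+o(a^*)$.

Conversely, at the end of a round, every non-exceptional span counted by $\Gamma$ has all three nodes correctly matched, as in Example 1.

Let $k_j$ be the number of cells in round $j$, and put $x_j=k_j/a^*$. Lemma 4 gives

$$x_0=0,\qquad x_{j+1}=\frac a{a^*}+\frac{x_j^2}4+o(1+x_j^2),\tag{5}$$

uniformly while $m\le a^*\log n$. The right side also bounds $m/a^*$ throughout round $j$.

If $a/a^*\to\alpha<1$, the smaller fixed point $x^*=2-2\sqrt{1-\alpha}$ is attracting. For every small fixed $\delta>0$, the recursion stays in $[0,x^*+\delta]$, and exceeds $x^*-\delta$ after a bounded number of rounds. This proves (i).

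#### Growth above the threshold

Assume $a\ge(1+\epsilon)a^*$. Call the first round in which $\tau$ exceeds $\tau_1$ the *decisive round*, and consider the rounds before it. By (5), $x_j\ge50$ after a bounded number of them.

Let $\phi_j$ be the value of $F/m$ at the end of round $j$. If $\phi_{j-1}\le\xi^{-1/2}$, then almost all cells of round $j$ are correct. Each node counted by $\Gamma$ is matched by the end of that round, so

$$k_{j+1}\ge\Gamma/2\ge k_j^2/(25a^*).$$

In particular $X\lesssim m$ at that time. Now (3) and (4) give $\phi_j\lesssim\phi_{j-1}+1/\xi$, while $\phi_0\lesssim1/\xi$.

The growth of $k_j$ is doubly exponential, so the decisive round has index $O(\log\log n)$. Until then $\phi_j\le(\log n)^{O(\log\log n)}/\xi\le\xi^{-1/2}$, which closes the induction.

In the decisive round $k\le\tau_1$. Let $J$ be the set of nodes $y$ with $[y,y]$ used. From the first time at which $\tau>\tau_1$, we have

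$$|J|=\Omega(\tau_1+kD+c).\tag{6}$$

Indeed, $|J|\ge c$, and $|J|=\Omega(kD)$ by Lemma 4. If $kD<\tau_1/2$, then $m>\tau_1/2$ at that first time. It is then either the initial time or an early time with $X\lesssim m$, so $w=o(m)$ by (3) and (4).

Let $Y$ be the set of hubs and their neighbours in this round, so that $|Y|=O(kD)$.

**Lemma 9.** *W.h.p., at all times of the decisive round with $c\le\lceil n\log^8n/D\rceil$ and $m\le n/\log n$,*

$$w\le O(kD\log n)+(c+\gamma k^2)/\sqrt\xi .$$

PROOF. Form $Y^+$ by adding to $Y$ all nodes with more than $\log^5n$ neighbours in $Y$, and all neighbours of nodes with two hub neighbours. By Lemma 1(b), $|Y^+|=O(kD\log n+\gamma k^2/D)$. This bounds the wrong matches with an end in $Y^+$, including those of earlier rounds. Consider the others.

If one end is pendant, its base lies in $Y$ and has at most two sources on that side: one cell and its own match. By Lemma 1(a), there are $O(\log n)$ possible anchors for each base. These matches number $O(kD\log n)$.

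If both ends are already open, they belong to earlier wrong matches. A node is matched at most twice, so these matches at most triple the count.

In the remaining matches, both ends are anchors and one end $u$ is non-open. We can choose two witnesses that differ on both sides. They give neighbours $y_1,y_2$ of $u$ satisfying (R1), with $y_1'\ne y_2'$ and $v\notin Y^+$, and with neither $y_i$ a hub or adjacent to two hubs.

For this restricted relation, each $v$ gives $\lesssim D$ choices of each $y_i$. The maximum degree of the relation is therefore $\lesssim D^3$. Either $v$ has two neighbours in $Y$, or one witness is a matched pair. By Lemma 1(b), the relation has $\lesssim D^2(\tau+\gamma k^2)$ elements.

Define $\mathcal T$ from this relation as in Lemma 8, and make it empty before the decisive round. The edge $uy_1$ is caught, since we may also require that $e'$ avoid $v$. We have $T\lesssim D^3(\tau+\gamma k^2)$ and $\Delta\lesssim D^4$.

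Also $R\lesssim\tau$. The edges of $S$ meeting $Y$ are bounded by Lemma 1(b). The others come from neighbouring matched pairs, and are bounded by Lemma 1(b),(c) and the bound on $c$.

Lemma 5, with dyadic bounds as before, shows that there are $\lesssim1+(\tau+\gamma k^2)/\xi$ remaining matches. Substituting $\tau=c+w+kD$ proves the claim. ∎

Since $\gamma k^2\le n\log^6n$, Lemma 9 keeps $m$ below $n/\log n$ while its bound on $c$ holds. By (6) and Lemma 1(d), the number of correct pairs with two marks is

$$\Omega\big(\min\{n,\ \gamma k^2+(kD+c)\log^3n\}\big).$$

This exceeds $c+2w$, so one of them is available. The round therefore continues until $c\ge n\log^8n/D$, and at that time $w=o(n)$.

By Lemma 1(d), all but $o(n)$ correct pairs now have at least $\theta$ marks. Until none of these is available, every chosen pair has at least $\theta$ marks.

By Lemma 1(c), only $O(n/\theta)$ wrong matches receive $\theta/2$ marks from matched pairs. Any other wrong match in this period has $\theta/2$ marks from candidates, so one of its ends has at least $\sqrt{\theta/2}$ neighbours in $Y$. There are $O(D|Y|/\sqrt\theta)=O(n/\log n)$ such nodes. At the end of the period, $w=o(n)$ and $c=N\pm o(n)$. This proves (ii). ∎

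## 5. PRECISION UNDER PARTIAL OVERLAP

If $t=1$, Theorem 1(ii) already gives precision $1-o(1)$. If $t<1$, the algorithm goes on expanding after it has matched the common nodes, and linearly many nodes without counterparts are still available.

**THEOREM 2 (PRECISION THRESHOLD).** *Assume (1), $t<1$, and $a\ge(1+\epsilon)a^*$ for a fixed $\epsilon>0$.*

*(i) If $np\ll n^{1/8}$, then w.h.p. the precision of $\mathcal M^*$ is $1-o(1)$.*

*(ii) If $np\gg n^{1/8}$, then w.h.p. $|\mathcal M^*|=nt\pm o(n)$ and the precision is $t\pm o(1)$.*

PROOF. (i) Call an edge *private* if it has an end outside $V_0$. Such an edge lies on only one side. Let $\mathcal T$ contain the node pairs joined by a walk with at most seven edges and at most two jumps between the nodes of a matched pair. Stop when $S$ has more than $5n$ private edges.

Lemma 5 applies to the private kinds with $\Delta=O(D^7)$, $T=O(nD^7)$ and $R=6n$. The expected number of caught edges is $O(D^8+n/D)=o(n)$.

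Suppose that a match brings a private edge lying on the route of one mark but not of another. The four routes of these two marks form a closed walk, with jumps at the sources, that uses this edge exactly once. The edge is therefore caught. Each match brings at most four other private edges, so w.h.p. the stop never occurs.

Now let $u\notin V_0$ be an anchor of some match, and consider the match that first puts $u$ into $S$. If $u$ is an end of it, then $u$ is its anchor, and an edge at $u$ is caught. Otherwise $u$ is an inner node of a route. Then an edge at $u$ is caught unless all marks share that route, in which case the other end of the match lies on a 4-cycle.

W.h.p. at most $D^4\log n$ nodes lie on 4-cycles. Hence $o(n)$ matches have an anchor outside $V_0$. By Theorem 1, only $o(n)$ wrong matches have an anchor in $V_0$.

(ii) Here we condition only on the vertex sets. Fix $\delta>0$ and sets $A_0\subseteq V_0$, $A_1\subseteq V_1\setminus V_0$ and $A_2\subseteq V_2\setminus V_0$, each of size at least $\delta n$. Count the 8-cycles

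$$x_1\,y_1\,u\,y_2\,x_2\,y_2'\,v\,y_1',\qquad x_i\in A_0,\quad u,y_i\in A_1,\quad v,y_i'\in A_2 .$$

Their expected number is $\mu=\Theta(D^8)$. Janson's inequality [3] bounds the probability that there is none by $\exp(-\mu^2/(2\bar\Delta))$. Here $\bar\Delta$ is the expected number of ordered pairs of these cycles that share an edge.

Two distinct cycles intersect in a forest, so $\bar\Delta=O(\mu+\mu^2/(nD))$. The probability is thus at most $\exp(-\Omega(\min(D^8,nD)))=e^{-\omega(n)}$. By a union bound, w.h.p. such a cycle exists for all of the at most $4^n$ choices of sets.

At termination, let $A_0$ be the set of correctly matched nodes, and let $A_i$ be the set of unmatched nodes of $V_i\setminus V_0$. Given a cycle as above, both $[y_1,y_1']$ and $[y_2,y_2']$ have been used. The available pair $[u,v]$ would then have two marks, which is impossible.

So $\min(|A_1|,|A_2|)=o(n)$. Together with Theorem 1, this gives $|\mathcal M^*|=nt\pm o(n)$, of which $nt^2\pm o(n)$ pairs are correct. ∎

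By Theorem 1(ii), all but $o(n)$ of these errors occur after the useful work is done. If the overlap is known, keeping only the first $nt^2$ matched pairs restores precision $1-o(1)$ throughout the range (1).

## 6. CONCLUSION

In the range (1), `ExpandWhenStuck` first grows by completing paths of length four between matched nodes, gaining three nodes per path. This mechanism puts its seed threshold at $N/(6d^4)$. When the overlap is partial and $np\gg n^{1/8}$, the same expansions eventually match the nodes that should have been left alone.

Our proofs do not cover degrees below $\xi$, degrees above $n^{1/4}/\xi$, or scale-free graphs. The case $np=\Theta(n^{1/4})$ is of particular interest, because there $a^*$ is bounded and the handful could be a true constant.
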